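\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Counting a Hidden Population through an Unknown Code:\\
Self-Calibrating Capture-Recapture on Well-Mixing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step capture-recapture estimates the size of a hidden population from how often the contacts named in a respondent-driven sample are themselves respondents. To protect participants, names are replaced by codes that several people share. Existing corrections for the resulting false matches rest on a model of the code, typically a uniformly random hash reported without error.

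We show that this model can be dispensed with if one records which contacts were invited and which of them came. We assume that seeds are independent and not concentrated, that invitees are drawn at random from complete contact lists, that nobody is interviewed twice, and that everyone else responds with a common unknown probability. We give an explicit estimator that is consistent for every error-free code, however uneven or homophilous, when the nominal sample size $r$ satisfies $\sqrt{kn}\ll r\ll n/(k+\log n)$. Here $n$ is the population size and $k$ is the average number of people who carry a contact's code. The network may be any graph with comparable degrees and a sufficient spectral gap that has either few short cycles or degrees much larger than $\log n$. The second case allows heavy clustering. The same estimator tolerates an unknown constant rate of reporting errors when short cycles, and false matches between nearby people, are rare enough.

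We also prove that the threshold is optimal. For $k\geq2$, degrees of order $d$ with $\log n\ll d\leq\sqrt n$, and $r=O(n^{2/3})$, an estimator consistent over all such networks and codes exists if and only if $r/\sqrt{kn}\to\infty$. Consistency is always conditional on the referral process not dying out.
\end{abstract}

Health agencies need to know how many people belong to groups, such as people who inject drugs, for which no sampling frame exists. These groups are commonly surveyed by respondent-driven sampling (RDS) \cite{Hec97}, in which participants pass coupons to their peers. Khan, Lee, Fellows and Dombrowski \cite{KLFD17} showed how a single such survey can yield a size estimate. Each respondent lists their contacts, and the lists are compared with the sample. Many matches indicate a small population. To reduce the effect of clustering, one counts only matches between the referral trees of different seeds.

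Respondents will not give names, so the comparison uses a code, and many apparent matches are false. The correction in \cite{KLFD17} assumes that the code is a uniformly random function into a set of known size and is always reported correctly. Codes used in the field combine telephone digits with demographic traits \cite{DKW12}. They can be unevenly distributed, correlated between friends, and misremembered.

The assumption on the code carries a great deal of weight. If $n$ people are divided among $m$ codes, two independent uniform draws have the same code with probability
\begin{equation}\label{eq:dispersion}
\frac1m+\frac{\iota}{n},
\end{equation}
where $\iota$ is the variance-to-mean ratio of the $m$ class sizes. A random hash has $\iota\approx1$, so $n$ can be read from the excess over $1/m$. For other codes the same excess measures $n/\iota$. If all codes are exactly equally frequent, there is no excess at all. It is therefore unclear whether the population size can be recovered when nothing is known about the code.

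This paper shows that it can, because the referral process supplies its own controls. A contact who truly is an earlier respondent never redeems a coupon. A contact who merely resembles one redeems it at the ordinary rate. The shortfall in redemptions among apparent matches thus counts the true matches. In addition, every successful referral pairs a description with the person described, which reveals how often a true match is recognized.

We turn these observations into an estimator that uses no information about the distribution of the code, its error rate, or the response rate. The referral model has random invitations and a common response probability (Assumption~\ref{as:rds}). The network is a fixed well-mixing graph with comparable degrees, having large degrees or few short cycles (Assumption~\ref{as:net}). If a description fits $k$ people on average, Theorem~\ref{thm:upper} proves consistency for sample sizes $\sqrt{kn}\ll r\ll n/(k+\log n)$. Error-free codes are otherwise arbitrary. Descriptions with errors must satisfy Assumption~\ref{as:code}(b).

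Theorem~\ref{thm:lower} gives the converse. For $k\geq2$, $r=O(n^{2/3})$ and degrees $\log n\ll d\leq\sqrt n$, no estimator is uniformly consistent when $r=O(\sqrt{kn})$. In this range the worst-case tradeoff between ambiguity and sample size is therefore determined, and it does not improve as contact lists get longer.

\section{Background}

Three lines of work bear on the problem.

\begin{itemize}
\item \emph{Size estimation from one RDS survey.} Handcock, Gile and Mar \cite{HGM14} use the decline of degrees along the sample, and Crawford, Wu and Heimer \cite{CWH18} use degrees and recruitment times under a random graph model. See \cite{CEC20} for a survey. The closest work uses coded contact lists \cite{DKW12,Fel12,KLFD17,Fel22}. The consistency results of \cite{KLFD17} for RDS concern unhashed identities in configuration graphs, and the hashed estimators are assessed by simulation. Fellows \cite{Fel22} develops further cross-seed estimators. In his approach the chance of an accidental match is a single number, which can be estimated from coincidences among the respondents' own codes. The idea that distinct respondents furnish known false matches is thus not new here. Failed recruitment attempts have also been used as a diagnostic for depletion \cite{GJS15}. We know of no earlier consistency theorem for arbitrary codes, and no matching lower bound.

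\item \emph{Capture-recapture with linkage errors.} For two independent lists, the available corrections use clerical estimates of the error rates \cite{DF94} or a model of the records \cite{TL11}. Dasylva, Goussanou and Nambeu \cite{DGN24} relax these requirements. They assume independent records and a bounded expected number of false links per record, together with high recall or a model for the matched pairs. Below, the records are arbitrary fixed objects, and the number of people fitting a description may grow polynomially.

\item \emph{Counting vertices with random walks.} Collision estimators and their limitations are well understood when vertices can be identified and revisited \cite{KLS11,KBM12,KMV17}. Neither is possible here. Our spectral condition reduces, for large degrees, to Rohe's condition for a bounded design effect in branching samples \cite{Roh19}.
\end{itemize}

We take the cross-seed principle and the harmonic mean correction from \cite{KLFD17}. Random selection of invitees from a contact list appears in \cite{Fel12,VBHM26}. The lower bound is a quantitative form of Angluin's observation that an anonymous network cannot be told locally from its covering graphs \cite{Ang80}.

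Section~\ref{sec:est} defines the estimator and proves a calibration identity that needs no mixing assumption. Section~\ref{sec:upper} proves consistency, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} discusses the results and their limitations.

\section{A Self-Calibrating Population Size Estimator}\label{sec:est}

\begin{definition}
Let $G=(V,E)$ be a simple graph on $n$ people, with degrees $d(v)$. An \emph{arc} $e=(e^-,e^+)$ is an ordered pair of adjacent people, and $\vec E$ is the set of arcs. Put $\pi(v)\coloneqq d(v)/|\vec E|$. For $S\subseteq V$, the harmonic mean degree is $\widetilde d(S)\coloneqq|S|/\sum_{v\in S}d(v)^{-1}$.
\end{definition}

\begin{definition}
Each person has a record, disclosed if they are interviewed. Each arc $e$ has a description, which $e^-$ would give of $e^+$. Records and descriptions are fixed before sampling. A matching rule compares a description with a record. We put $\kappa(e,w)=1$, and say that $e$ \emph{fits} $w$, if the rule accepts the description of $e$ and the record of $w$. Otherwise $\kappa(e,w)=0$. With $k(e)\coloneqq\sum_w\kappa(e,w)$, define
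\[
k\coloneqq\max\Big\{1,\ \frac1{|\vec E|}\sum_ek(e)\Big\},\qquad
k^*\coloneqq\max\big\{1,\ \max_ek(e)\big\},\qquad
s\coloneqq\frac1{|\vec E|}\sum_e\kappa(e,e^+).
\]
We call $k$ the \emph{ambiguity} and $s$ the \emph{sensitivity}. The descriptions form an \emph{error-free code} if $\kappa(e,w)=\one[\psi(e^+)=\psi(w)]$ for some function $\psi$ on $V$.
\end{definition}

\begin{assumption}[Referral]\label{as:rds}
Fix integers $D,c\geq2$ and constants $p\in(1/c,1)$ and $\Lambda\geq1$. All degrees are at least $c+1$. There are $D$ independent seeds, each equal to any given person with probability at most $\Lambda/n$. A repeated seed is dropped. The seeds are divided in advance into two nonempty \emph{sides}, and recruits inherit the side of their recruiter.

Every respondent describes all of their contacts. Each respondent in waves $0,\dots,h-1$ sends $c$ invitations. Each invitation goes to a uniformly random contact other than the sender's recruiter and the sender's earlier invitees. Invitations are handled one at a time, wave by wave, in an order fixed in advance by coupon number. An invitee who has already been interviewed does not come. Any other invitee comes with probability $p$, independently for each invitation. Unused coupons are not reassigned.

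The investigator sees the records and lists of the respondents, the entries corresponding to recruiters and invitees, and which coupons were redeemed. The reason for an unused coupon is not seen.
\end{assumption}

\begin{notation}
Write $\beta\coloneqq cp>1$ and $r\coloneqq D\sum_{a=0}^h\beta^a$. The \emph{nominal sample size} $r$ is the expected sample size when no invitation is wasted on an earlier respondent. Let $S$ be the final sample, and let $\cS$ be the event that both sides have a respondent in wave $h$.

For an invitation $t$, let $S_t$ be the set of people interviewed before it. Let $L_t$ be the list of arcs from which it is drawn, and let $e_t$ be the arc drawn. For a function $g$ on arcs put $\langle g\rangle_t\coloneqq|L_t|^{-1}\sum_{e\in L_t}g(e)$.
\end{notation}

\begin{definition}\label{def:est}
At invitation $t$, an arc of $L_t$ is \emph{discarded} if it fits a member of $S_t$ on the sender's side. Otherwise it is \emph{flagged} if it fits a member of $S_t$ on the other side, and \emph{clear} if it does not. Put
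\[
F\coloneqq\sum_t\langle\one[\text{flagged}]\rangle_t,\qquad
U\coloneqq\sum_t\langle\one[\text{clear}]\rangle_t .
\]
Let $F^+$ and $U^+$ be the numbers of redeemed invitations whose arcs were flagged and clear, respectively. Put $\hat p\coloneqq U^+/U$.

A redeemed invitation $t$ is \emph{useful} if $e_t$ was not discarded and fits the person who came. Let $N_t$ count the respondents on the other side interviewed before $t$. Let $N'_t$ count the non-seeds among them, and let $N''_t$ count those non-seeds who were interviewed before the sender of $t$. Define
\begin{equation}\label{eq:est}
R\coloneqq\sum_{t\text{ useful}}\big(N_t\,d(e_t^+)-N'_t-N''_t\big),\qquad
\hat n\coloneqq\frac{R}{\widetilde d(S)\,(\hat pF-F^+)} .
\end{equation}
We set $\hat n=0$ if the denominator is undefined or not positive.
\end{definition}

The quantity $\hat pF-F^+$ is the shortfall of flagged arrivals. The quantity $R$ counts free edge ends on the other side, weighted by how often a true match would have been recognized. We will show that their ratio estimates $|\vec E|$.

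\subsection{Counting True Matches in Arbitrary Networks}

We embed the survey in a process that ignores repetitions.

\begin{definition}\label{def:forest}
Take the complete forest of depth $h$ with $D$ roots and $c$ children per node. Order its nodes by coupon number, roots first, so that $x<y$ implies that $x$ is no deeper than $y$. Label the roots by the seeds. Label the children of a node $i$ by distinct uniformly random neighbors of its label $X_i$, excluding the label of the parent of $i$. Give every non-root node $t$ an independent Bernoulli$(p)$ coin $\epsilon_t$.

A node is \emph{open} if all coins on its path from the root, including its own, equal 1. Recursively, an open node is \emph{real} if its parent (if any) is real and its label differs from the labels of all earlier real nodes. An open node that is not real is \emph{lost}. Nodes in different trees are at distance $\infty$.
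\end{definition}

The real nodes have exactly the law of the survey. The notation $L_t$, $e_t$, $\langle\cdot\rangle_t$ extends to all non-root nodes, with $e_t^+=X_t$.

\begin{lemma}\label{lem:comp}
For each non-root node $t$, let $g_t$ be a function on arcs determined by the labels and coins of earlier nodes. Then
\[
\sum_t\epsilon_tg_t(e_t)-p\sum_t\langle g_t\rangle_t
\]
has mean zero and variance at most $\Ex\sum_t\epsilon_tg_t(e_t)^2$.
\end{lemma}
\begin{proof}
Given the earlier labels and coins, $e_t$ is uniform on $L_t$ and $\epsilon_t$ is independent of it. The summands are therefore martingale differences.
\end{proof}

The next proposition is the calibration identity. It concerns the unobserved weighted counts of recognized and of missed true matches,
\[
M\coloneqq\sum_t\langle\one[\text{flagged},\ e^+\in S_t]\rangle_t,\qquad
M'\coloneqq\sum_t\langle\one[\text{clear},\ e^+\in S_t]\rangle_t ,
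\]
where the sums run over the invitations actually sent.

\begin{proposition}\label{prop:cal}
Under Assumption~\ref{as:rds}, for every network and all descriptions, the variables
\[
F^+-p(F-M)\qquad\text{and}\qquad U^+-p(U-M')
\]
have mean zero and variances at most $\Ex F^+$ and $\Ex U^+$, respectively. For an error-free code, $M'=0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:comp} with $g_t(e)$ the indicator that the parent of $t$ is real, $e$ is flagged (respectively clear), and $e^+\notin S_t$. With an error-free code, an arc with $e^+\in S_t$ fits a member of $S_t$, so it is not clear.
\end{proof}

\section{Estimating Population Size in Well-Mixing Networks}\label{sec:upper}

From now on we consider sequences of networks and descriptions with $n\to\infty$.

\begin{definition}
Let $(Y_\ell)_{\ell\in\mathbb Z}$ be the stationary non-backtracking walk on $G$. It follows a given non-backtracking sequence $v_0,\dots,v_\ell$, with $\ell\geq1$, with probability
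\begin{equation}\label{eq:walk}
\frac1{|\vec E|}\prod_{0<a<\ell}\frac1{d(v_a)-1}.
\end{equation}
Put $P_\ell(u,v)\coloneqq\Pb(Y_\ell=v\mid Y_0=u)$ and $q_\ell\coloneqq\Pb(Y_\ell=Y_0)$. With $e=(Y_{-1},Y_0)$, define
\[
\eta\coloneqq\sum_{\ell=1}^{2h}\beta^{\ell/2}q_\ell,\qquad
\xi\coloneqq\sum_{\ell=1}^{2h}\beta^{\ell/2}\,\Ex\big[\kappa(e,Y_\ell)+\kappa(e,Y_{-\ell})\big].
\]
Thus $\eta$ measures how often a referral tree runs into itself, and $\xi$ measures how often a description fits another member of the same tree. Let $\lambda$ be the norm of the simple random walk operator on the mean-zero functions in $L^2(\pi)$.
\end{definition}

\begin{assumption}[Network]\label{as:net}
\begin{enumerate}
\item[(a)] All degrees lie in $[d,\Lambda d]$, where $d\geq c+1$ may depend on $n$. With $\delta\coloneqq1/(d-1)$, there is a constant $\theta>0$ such that
\[
(1-\delta)\lambda\theta+\delta\leq\theta^2<1/\beta .
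\]
\item[(b)] $\eta\log n\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Descriptions]\label{as:code}
One of the following holds.
\begin{enumerate}
\item[(a)] The descriptions form an error-free code.
\item[(b)] $\liminf s>0$, $\ \xi\to0$, and $k^*(\eta+r/n)\to0$.
\end{enumerate}
\end{assumption}

Corollary~\ref{cor:cases} lists concrete cases. The range of sample sizes is
\begin{equation}\label{eq:range}
\frac{kn}{r^2}\to0,\qquad\frac{r\,(k+\log n)}{n}\to0 .
\end{equation}

\begin{notation}
The letter $C$ denotes constants depending only on $D,c,p,\Lambda,\theta$. We write $A\gtrsim b$ if $\lim_{\varepsilon\downarrow0}\limsup_n\Pb(\cS,\ A<\varepsilon b)=0$. Norms are $L^2$ norms, taken with respect to the uniform law on arcs or the law $\pi$ on vertices.
\end{notation}

Under Assumption~\ref{as:net}(a) we have $1/(\Lambda n)\leq\pi(v)\leq\Lambda/n$. The joint law of the seeds is thus at most $\Lambda^{2D}$ times $\pi^{\otimes D}$, so statements involving $o_P$, $O_P$ or $\gtrsim$ transfer from the latter law to the former. \emph{All moments in this section are computed with seeds drawn from $\pi$.}

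\subsection{Mixing and Lost Referrals}

The first lemma uses the algebra behind the Ihara--Bass formula \cite{Bas92}.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:net}(a):
\begin{enumerate}
\item[(a)] $|\Cov(f(Y_0,Y_1),g(Y_\ell,Y_{\ell+1}))|\leq C\theta^\ell\|f\|\|g\|$ for all $f,g$ and $\ell\geq0$.
\item[(b)] $P_\ell(u,v)\leq C(1/n+\theta^\ell/d)$ for $\ell\geq1$. In particular, $\eta\leq C(1/d+r/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On functions of arcs, let $J$ reverse the arc, and let $Q$ average over arcs with the same tail. The transition operator of the walk is $B=JK$, where $K=Q-(I-Q)/(d(v)-1)$ on the arcs with tail $v$. Put $T=Q+\sqrt\delta\,(I-Q)$. Then $K=TK_1T$ with $\|K_1\|\leq1$. The operators $J,Q,T,K_1$ are self-adjoint and fix constants, and
\begin{equation}\label{eq:B}
B^\ell=JTK_1(TJT\,K_1)^{\ell-1}T\qquad(\ell\geq1).
\end{equation}

Let $x\neq0$ have mean zero with $TJTx=\mu x$, and put $z=JTx\neq0$. Then $T^2z=\mu Jz$, that is, $(1-\delta)Qz=(\mu J-\delta)z$. If $Qz=0$, then $|\mu|=\delta\leq\theta$. Otherwise, applying $Q(\mu J+\delta)$ gives
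\[
(1-\delta)\mu\,QJQz=(\mu^2-\delta)Qz .
\]
On the range of $Q$, the operator $QJQ$ is the simple random walk. Hence $\mu^2-\delta\leq(1-\delta)\lambda|\mu|$, which forces $|\mu|\leq\theta$. So $TJT$ has norm at most $\theta$ on mean-zero functions, and (a) follows from \eqref{eq:B}.

For (b), the case $\ell=1$ is immediate. Let $f_v$ be the indicator of the arcs with tail $v$. Since $\|QJf_v\|^2\leq\pi(v)/d$, we have $\|TJf_v\|^2\leq2\delta\pi(v)$. For $\ell\geq2$, equation \eqref{eq:B} then gives
\[
\pi(u)P_\ell(u,v)=(f_u,B^{\ell-1}Jf_v)\leq\pi(u)\pi(v)+2\delta\,\theta^{\ell-2}\sqrt{\pi(u)\pi(v)} .
\]
The bound on $\eta$ follows because $\beta^{1/2}\theta<1$ and $\beta^h\leq r$.
\end{proof}

\begin{lemma}\label{lem:forest}
Suppose that Assumptions~\ref{as:rds} and \ref{as:net} hold, $r\to\infty$, and $r\log n/n\to0$.
\begin{enumerate}
\item[(a)] The labels along any path of the forest form a stationary non-backtracking walk.
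\item[(b)] The expected number of pairs of open nodes at distance $\ell\leq2h$ is at most $Cr\beta^{\ell/2}$. The number of open nodes has second moment at most $Cr^2$.
\item[(c)] Fix the coins. Attach to each open node $j$ of one side at most $c+2$ terms, each a function of norm at most $w$ of $X_j$ or of the arc between $j$ and a neighboring node. The variance of their sum is at most $Cw^2\Gamma$, where $\Gamma\coloneqq\sum_{j,j'}\theta^{\dist(j,j')}$ runs over the open nodes of that side. Moreover $\Ex\Gamma\leq Cr$.
\item[(d)] Let $Z$ count the triples $(t,x,y)$ of open nodes in which $x$ is $t$ or an ancestor of $t$, $y<x$, and $X_x=X_y$. At most $Z$ nodes are lost, and $\Ex Z=o(r)$.
\item[(e)] Each side has $\gtrsim r$ respondents, and $\liminf\Pb(\cS)>0$ for every admissible law of the seeds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every downward path is a stationary walk. The top node of a general path therefore has a label with law $\pi$. Given this label, the labels of its parent and children are distinct uniformly chosen neighbors. This gives \eqref{eq:walk}.

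(b) A node at distance $\ell$ from $x$ and no deeper than $x$ is reached by going up and then descending $b\leq\ell/2$ steps. Condition on $x$ being open and on any coins below $x$. The expected number of open nodes of this kind is at most
\begin{equation}\label{eq:near}
\sum_{b\leq\ell/2}\beta^b\leq C\beta^{\ell/2}.
\end{equation}
Take $x$ to be the deeper node of a pair to get the first claim. Sum over $\ell$ and use the independence of the trees to get the second.

(c) Any two nodes or edges of one tree lie on a common path. By (a) and Lemma~\ref{lem:mix}(a), terms attached to $j$ and $j'$ have covariance at most $Cw^2\theta^{\dist(j,j')}$. For bounded distances this is just Cauchy--Schwarz. By (b), $\Ex\Gamma\leq Cr\sum_\ell(\beta^{1/2}\theta)^\ell$.

(d) The first lost node on the path from the root to a lost node repeats the label of an earlier real node. This proves the first claim. By (a) and \eqref{eq:near}, $\Ex Z\leq Crh(\eta+r/n)$. This is $o(r)$ because $h=O(\log n)$.

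(e) The open nodes of a side form a Galton--Watson process with bounded offspring of mean $\beta>1$. Its generation sizes, divided by the powers of $\beta$, converge almost surely to a limit that is positive on survival, and survival has positive probability \cite{AN72}. Both claims follow, since only $o_P(r)$ nodes are lost.
\end{proof}

For the rest of this section, Assumptions~\ref{as:rds}--\ref{as:code} and \eqref{eq:range} are in force. The next lemma shows that a description rarely fits someone far away in the forest.

\begin{lemma}\label{lem:fits}
Let $\Pi_\rho$ count the pairs of open nodes $x<t$, with $t$ not a root, such that $\dist(x,t)>\rho$ and $e_t$ fits $X_x$. Then $\Ex\Pi_0=O(r)$ and
\[
\lim_{\rho\to\infty}\limsup_n\Ex\Pi_\rho/r=0 .
\]
Under Assumption~\ref{as:code}(b), $\Ex\Pi_0=o(r)$.
\end{lemma}
\begin{proof}
A pair in different trees fits with probability at most $\Lambda k/n$. Such pairs contribute at most $\Lambda kr^2/n=o(r)$. For a pair in one tree, the path from $x$ to $t$ ends with the arc $e_t$. Under Assumption~\ref{as:code}(b), these pairs contribute at most $Cr\xi=o(r)$ by Lemma~\ref{lem:forest}(a,b).

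For an error-free code, let $\pi_\alpha$ be the $\pi$-mass of the people with code $\alpha$. Lemma~\ref{lem:mix}(a) gives
\[
\Pb\big(\psi(Y_0)=\psi(Y_\ell)\big)\leq\sum_\alpha(\pi_\alpha^2+C\theta^\ell\pi_\alpha)\leq\Lambda k/n+C\theta^\ell .
\]
Hence $\Ex\Pi_\rho\leq Cr\big((\beta\theta^2)^{\rho/2}+kr/n\big)$.
\end{proof}

\subsection{The Number of True Matches}

We compare $M$ with a count in which the two sides are independent.

\begin{definition}
Let $t$ be a node with an open parent $i$, and let $e\in L_t$. Put $a_t(e)=1$ if $e$ fits $e^+$ and fits the label of no open node $x<t$ on the side of $t$. Otherwise put $a_t(e)=0$.

For an open node $j<t$ on the other side, let $\partial_ij$ consist of the parent of $j$, if any, and the open children of $j$ that precede $i$. Define
\[
m_{tj}(e)\coloneqq\one[X_j=e^+]-\sum_{y\in\partial_ij}\one[(X_y,X_j)=e],\qquad
W_t(e)\coloneqq\sum_j\big(d(e^+)-|\partial_ij|\big).
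\]
The neighbors of $j$ have distinct labels, so $m_{tj}(e)\in\{0,1\}$. Finally, summing over these $t$ and $j$, put
\[
M^0\coloneqq\sum_t\sum_j\langle a_tm_{tj}\rangle_t,\qquad R^0\coloneqq\sum_t\langle a_tW_t\rangle_t .
\]
\end{definition}

Note that $W_t(e_t)$ is the weight in \eqref{eq:est}, computed with open nodes in place of respondents.

\begin{lemma}\label{lem:ideal}
$M^0=R^0/|\vec E|+O_P(r/\sqrt n)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat the terms with $t$ on side 1. Condition on all coins and on the labels of side 1. Each label on side 2 has law $\pi$, and each arc of its trees is uniform. So $m_{tj}(e)$ has conditional mean $(d(e^+)-|\partial_ij|)/|\vec E|$, which identifies the conditional mean of this part of $M^0$.

Put $\omega(v)\coloneqq\sum_t\langle\one[e^+=v]\rangle_t$, summing over the nodes of side 1 with an open parent. Group the terms of $M^0$ by $j$, and the subtracted terms also by $y$. Each $j$ receives at most $c+2$ terms of the kind in Lemma~\ref{lem:forest}(c), each bounded in absolute value by $\omega(X_j)$. The conditional variance is thus at most $C\|\omega\|^2\Gamma$. These two factors depend on different sides and are independent.

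Since $|L_t|\geq d(X_i)/(c+1)$, we have $\omega(v)\leq C\sum_iP_1(X_i,v)$, the sum running over the open nodes of side 1. The function $P_1(\cdot,v)$ has mean $\pi(v)$ and squared norm at most $\pi(v)$. Lemma~\ref{lem:forest}(b,c) therefore gives
\[
\Ex\,\omega(v)^2\leq C\big(r^2\pi(v)^2+r\pi(v)\big)\leq Cr/n .
\]
The expected conditional variance is at most $Cr^2/n$.
\end{proof}

The next lemma accounts for sampling without replacement. The bound $o_P(r)$ on the number of lost nodes is not enough for this, since $M$ is only of order $r^2/n$. We must show that losses are rare near a match.

\begin{lemma}\label{lem:real}
$\Ex|M-M^0|=o(r^2/n)$.
\end{lemma}
\begin{proof}
Let $A_t(e)$ indicate that the parent $i$ of $t$ is real, $e$ is flagged, and $e^+\in S_t$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:diff}
p\,\Ex|M-M^0|\leq\Ex\sum_{t\text{ open, not a root}}\Big|A_t(e_t)-a_t(e_t)\sum_jm_{tj}(e_t)\Big| .
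\end{equation}
Call $(t,j)$ a \emph{meeting} if $t$ is open and $m_{tj}(e_t)=1$. Fix $\rho\geq1$, and take $n$ so large that $h\geq\rho$. Let $\mathcal N(t)$ be the set of nodes earlier than $t$ that are ancestors of $t$ or lie within distance $\rho$ of $t$. This set contains $i$ and is closed under taking parents. A meeting is \emph{bad} in the following cases, and \emph{good} otherwise.
\begin{enumerate}
\item[(B1)] $e_t$ fits $X_x$ for an open $x<t$ on the side of $t$ with $\dist(x,t)>\rho$.
\item[(B2)] $\mathcal N(t)$ contains a lost node.
\item[(B3)] $j$ is lost.
\item[(B4)] $i$ and $j$ are real, and $e_t$ does not fit $X_j$ but fits $X_y$ for a real $y$ on the side of $j$.
\end{enumerate}

In a good meeting, $i$ and $j$ are real, and every earlier open node on the side of $t$ that $e_t$ fits is real. Since (B4) fails too, $A_t(e_t)=a_t(e_t)$. Real nodes have distinct labels, so each $t$ has at most one good meeting.

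Conversely, suppose that $i$ is real and $X_t=X_j$ for a real $j<t$ on the other side. The parent of $j$ is real. An open child of $j$ that precedes $i$ is either real or repeats the label of a still earlier real node. So no member of $\partial_ij$ has label $X_i$, and $(t,j)$ is a meeting.

It follows that the summand in \eqref{eq:diff} is at most the number of bad meetings of $t$ plus the indicator of the following event.
\begin{enumerate}
\item[(B0)] $e_t$ is flagged, and $X_t=X_x$ for a real $x<t$ on the side of $t$.
\end{enumerate}

We use two estimates. First, given the other trees, the expected number of open nodes of a tree that carry a prescribed label is at most $\Lambda r/n$. We call this the \emph{independence bound}.

Second, consider a path of length $a\geq1$ from $x$ to $t$, and a path of length $b\geq0$ from $j$ to $y$ in another tree. Fix a non-backtracking walk of length $a+b$. By \eqref{eq:walk}, the probability that the two paths trace its first $a$ and last $b$ steps is at most $\Lambda/n$ times its stationary probability. We call this the \emph{joining bound}. In particular, the two paths join into a non-backtracking walk with $X_x=X_y$ with probability at most $\Lambda q_{a+b}/n$. Splitting according to whether $a+b\leq2h$ and using Lemma~\ref{lem:mix}(b), we obtain
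\begin{equation}\label{eq:loops}
\sum_{\substack{0\leq a\leq h,\ 0\leq b\leq2h\\ a+b\geq1}}\beta^{b/2}q_{a+b}
\leq Ch\big(\eta+(\beta\theta^2)^h+r/n\big)=o(1).
\end{equation}

\emph{Case (B0).} This is impossible for an error-free code, since $e_t$ would be discarded. In general, the expected number of open $t$ that repeat an earlier open label on their own side is at most $Cr(\eta+r/n)$. Given that side, $e_t$ fits an open node of the other side with probability at most $\Lambda k^*r/n$. The product is $o(r^2/n)$ under Assumption~\ref{as:code}(b).

\emph{Case (B1).} By the independence bound, the expected number of such meetings is at most $C(r/n)\Ex\Pi_\rho$.

\emph{Case (B2).} Let $x$ be the earliest lost node of $\mathcal N(t)$. Its parent, if any, is real, so $X_x=X_y$ for a real $y<x$.

Suppose that $y$ is outside the tree of $j$. Then some open node of $\mathcal N(t)$ shares its label with an earlier open node outside that tree. This property does not depend on the tree of $j$, and at most $C_\rho Z$ open nodes $t$ have it, where $C_\rho$ may also depend on $\rho$. By the independence bound, the expected number of such meetings is $o(r^2/n)$.

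Suppose that $y$ is in the tree of $j$. We claim that the paths from $x$ to $t$ and from $j$ to $y$ join without backtracking. Otherwise the node $y_1$ following $j$ on the second path has label $X_i$. Since $(t,j)$ is a meeting, $y_1\notin\partial_ij$, so $y_1$ is a child of $j$ later than $i$. It equals $y$ or is an ancestor of $y$, so it is real, and $x>y\geq y_1>i$. By the choice of $x$, the node $i$ is also real. Two real nodes cannot share a label, which proves the claim.

The joined walk returns to its starting vertex. For each $1\leq a\leq h$, the expected number of pairs $(x,t)$ at distance $a$ with $t$ open and $x\in\mathcal N(t)$ is at most $C_\rho r$. For each $b\leq2h$, the expected number of open pairs $(j,y)$ at distance $b$ is at most $Cr\beta^{b/2}$. The joining bound and \eqref{eq:loops} give $o(r^2/n)$.

\emph{Case (B3).} Let $y$ be the first lost node on the path from the root to $j$. Then $X_y=X_x$ for a real $x<y\leq j<t$. If $x$ is outside the tree of $t$, the independence bound applied to that tree gives $C(r/n)\Ex Z=o(r^2/n)$.

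If $x$ is in the tree of $t$, the path from $x$ to $t$ ends with $e_t$. The path from $j$ to $y$ is trivial or begins with the step to the parent of $j$, which belongs to $\partial_ij$. So the paths join without backtracking. In expectation there are at most $Cr\beta^{a/2}$ open pairs $(x,t)$ at distance $a\leq2h$, and at most $r$ pairs $(j,y)$ at each distance $b\leq h$. Now use \eqref{eq:loops} with $a$ and $b$ interchanged.

\emph{Case (B4).} This is impossible for an error-free code, so assume Assumption~\ref{as:code}(b). If $y$ and $j$ lie in different trees, the three trees involved are independent. The expected count is then at most $Cr^3k/n^2=o(r^2/n)$. If they lie in one tree, all nodes on the path from $j$ to $y$ are real, so none has label $X_i$. This path continues $e_t$ without backtracking, and the joining bound gives $C\xi r^2/n=o(r^2/n)$.

Thus \eqref{eq:diff} is at most $C(r/n)\Ex\Pi_\rho+o(r^2/n)$ for each fixed $\rho$. Let $\rho\to\infty$ and apply Lemma~\ref{lem:fits}.
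\end{proof}

\subsection{Consistency}

We can now prove the first main result.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:rds}--\ref{as:code}, suppose that $\sqrt{kn}\ll r\ll n/(k+\log n)$, that is, \eqref{eq:range} holds. Then $\liminf\Pb(\cS)>0$, and for every $\varepsilon>0$,
\[
\Pb\big(|\hat n/n-1|>\varepsilon\ \big|\ \cS\big)\to0 .
\]
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:forest}(e). We work on the event $\cS$.

\emph{Step 1: the numerator.} Put $R^1\coloneqq\sum a_t(e_t)W_t(e_t)$, summing over open non-root nodes. Each $W_t$ lies between 0 and $\Lambda d$ times the number of open nodes on the other side. Lemmas~\ref{lem:comp} and \ref{lem:forest}(b) give $R^1=pR^0+O_P(dr^{3/2})$.

Suppose that an open node $t$ is not within distance $\rho$ of a lost node and is not the later node of a pair counted by $\Pi_\rho$. Then $t$ is useful exactly when $a_t(e_t)=1$. The number of $t$ for which this equivalence fails is at most $C_\rho Z+\Pi_\rho$ for every $\rho$, and so is $o_P(r)$. The weights in $R$ and $R^1$ are uniformly $O_P(dr)$, and they differ by at most $(\Lambda d+2)Z$. Hence $R=pR^0+o_P(dr^2)$. Since $r/\sqrt n=o(r^2/n)$, Lemmas~\ref{lem:ideal} and \ref{lem:real} give
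\begin{equation}\label{eq:num}
pM=R/|\vec E|+o_P(r^2/n).
\end{equation}

\emph{Step 2: there are many useful recruits.} Let $u_1,u_2$ be the numbers of useful recruits on the two sides, and let $n_1$ be the number of respondents on side 1. For an error-free code, the first respondent on side 1 with a given code is a seed or is useful. By Cauchy--Schwarz, the number of distinct codes on that side is at least $n_1^2/(n_1+2\Pi_0+D^2)$. Since $n_1\gtrsim r$ and $\Pi_0=O_P(r)$, we get $u_1\gtrsim r$.

Under Assumption~\ref{as:code}(b), the sum of $\kappa(e_t,X_t)-s$ over the open non-root nodes of side 1 is $O_P(\sqrt r)$, by Lemma~\ref{lem:forest}(c). At most $Z+\Pi_0=o_P(r)$ of these nodes are lost or have a discarded arc. Again $u_1\gtrsim r$. The same arguments give $u_2\gtrsim r$.

The weight of $t$ in \eqref{eq:est} is at least $N_t(d-2)\geq N_td/3$. For any two useful recruits on opposite sides, the earlier one is counted in $N_t$ for the later one. Therefore
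\begin{equation}\label{eq:Rlow}
R\geq u_1u_2d/3,\qquad\text{and so}\qquad R/|\vec E|\gtrsim r^2/n .
\end{equation}

\emph{Step 3: the denominator.} By Lemma~\ref{lem:comp} and the independence of the sides,
\[
\Ex F^+\leq p\,\Ex F\leq\Lambda kr^2/n=o(r).
\]
The arc of a useful recruit is flagged or clear, so $U^+\geq u_1-F^+\gtrsim r$. Proposition~\ref{prop:cal} gives $U^+=p(U-M')+O_P(\sqrt r)$, and hence $U\gtrsim r$.

For an error-free code $M'=0$. Under Assumption~\ref{as:code}(b), Lemmas~\ref{lem:comp} and \ref{lem:forest}(a,b) give $\Ex M'\leq Cr(\eta+r/n)=o(r/k)$. Also $k^2/r=(kn/r^2)(kr/n)\to0$. In both cases, then, $\hat p-p=o_P(1/k)$. Using Proposition~\ref{prop:cal} again,
\begin{align}
\hat pF-F^+&=pM+(\hat p-p)F-\big(F^+-p(F-M)\big)\nonumber\\
&=pM+o_P(r^2/n)+O_P\big(r\sqrt{k/n}\big).\label{eq:den}
\end{align}
The last term is $o_P(r^2/n)$ because $r\gg\sqrt{kn}$. Together, \eqref{eq:num}, \eqref{eq:Rlow} and \eqref{eq:den} show that $R/(\hat pF-F^+)=(1+o_P(1))|\vec E|$.

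\emph{Step 4: the mean degree.} The function $v\mapsto d/d(v)$ takes values in $[1/\Lambda,1]$ and has $\pi$-mean $dn/|\vec E|$. By Lemma~\ref{lem:forest}(c), its centered sum over the open nodes is $O_P(\sqrt r)$. Removing the lost nodes changes this sum by $o_P(r)$. Hence $\widetilde d(S)=(1+o_P(1))|\vec E|/n$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:cases}
Suppose that Assumption~\ref{as:rds} and \eqref{eq:range} hold and that all degrees lie in $[d,\Lambda d]$. Then $\hat n$ is consistent given $\cS$ in each of the following cases.
\begin{itemize}
\item \emph{Clustered networks.} The code is error-free, $d/\log n\to\infty$, and $\limsup\beta\lambda^2<1$.
\item \emph{Sparse networks.} The code is error-free, Assumption~\ref{as:net}(a) holds, and the girth divided by $\log\log n$ tends to infinity.
\item \emph{Errors in clustered networks.} The network is as in the first case, $\liminf s>0$, $k^*=o(\min\{d,n/r\})$, and the fraction of arcs $e$ that fit their own author $e^-$ tends to zero.
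\item \emph{Errors in tree-like networks.} Assumption~\ref{as:net}(a) holds, $\liminf s>0$, and $k^*=O(k)$. Uniformly in $1\leq\ell\leq2h$, we have $q_\ell=O(1/n)$ and $\Ex\,\kappa((Y_{-1},Y_0),Y_{\pm\ell})=O(k/n)$.
\end{itemize}
\end{corollary}
\begin{proof}
In the first case, choose $\theta$ strictly between $\limsup\lambda$ and $\beta^{-1/2}$, and use $\eta\leq C(1/d+r/n)$. In the second, $q_\ell=0$ below the girth $\gamma$, so $\eta\leq C((\beta\theta^2)^{\gamma/2}+r/n)$. In the third, given $e$, the walks leaving its two ends have laws at most twice those of walks started at these ends. By Lemma~\ref{lem:mix}(b), the terms of $\xi$ other than the one involving $Y_{-1}=e^-$ sum to at most $Ck(1/d+r/n)$. In the fourth, $\eta=O(r/n)$ and $\xi=O(kr/n)$.
\end{proof}

\section{The Sample Size Required by Ambiguous Codes}\label{sec:lower}

We now show that no estimator improves on $\sqrt{kn}$. In this section the seeds are uniform, and $D,c,p,\Lambda$ remain fixed.

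\begin{definition}
Fix $\lambda_0>0$ with $\beta\lambda_0^2<1$. Let $\mathcal C(N,d,k)$ be the class of networks with $N/3\leq n\leq N$, degrees in $[d,\Lambda d]$ and $\lambda\leq\lambda_0$, each equipped with an error-free code of ambiguity at most $k$. Records and descriptions consist of the codes. An estimator $\tilde n$ is \emph{uniformly consistent} if, for every $\varepsilon>0$,
\[
\sup_{\mathcal C(N,d,k)}\Pb\big(\cS,\ |\tilde n/n-1|>\varepsilon\big)\to0\qquad(N\to\infty).
\]
The estimator may depend on $N$, $d$, $k$ and $p$.
\end{definition}

A \emph{random $f$-lift} of a graph $H$ replaces each vertex by a fiber of $f$ vertices, and each edge by an independent uniform perfect matching between the two fibers. Its adjacency spectrum consists of that of $H$ and some new eigenvalues. We use the following result of Oliveira \cite[Theorem 1.1]{Oli10}. If $H$ has $m$ vertices and maximum degree $d$, then with probability at least $1-\zeta$ all new eigenvalues have absolute value at most
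\begin{equation}\label{eq:oli}
16\sqrt{d\ln(2mf/\zeta)} .
\end{equation}

The next lemma provides a base graph. Its proof uses the exposure argument of Broder and Shamir \cite{BS87}.

\begin{lemma}\label{lem:base}
Let $d/\log N\to\infty$ and $r\leq N$. Let $m=(d+1)m'\leq N$ with $m'\geq N^{1/6}/3$. For large $N$ there is a simple $d$-regular graph $H$ on $m$ vertices with $\lambda(H)=o(1)$ and $\eta(H)\leq Cr/m$.
\end{lemma}
\begin{proof}
Let $H$ be a random $m'$-lift of the complete graph $K_{d+1}$. By \eqref{eq:oli} with $\zeta=1/N$, we have $\lambda(H)=o(1)$ with probability tending to one. By Markov's inequality, it remains to show that $\Ex q_\ell\leq C/m$ for $\ell\leq2h=O(\log N)$.

Reveal the edges of $H$ as the walk uses them. Call a step a \emph{coincidence} if it uses an unrevealed edge and lands on a visited vertex. Given the past, a step is a coincidence at a specified vertex with probability at most $1/((d-1)(m'-\ell))\leq C/m$. Two or more coincidences occur with probability at most $C\ell^4/m^2\leq C/m$. A walk with none cannot return to $Y_0$.

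Suppose that the only coincidence is step $\ell-a$. Before it the walk is a path, and it lands on some vertex $Y_b$ of that path. If the walk later used an unrevealed edge, it would visit only new vertices from then on. So to have $Y_\ell=Y_0$, the last $a$ steps must use revealed edges, and $b\leq a$. The revealed graph has maximum degree at most 3, so each of these steps has probability at most $2/(d-1)$. The total probability is at most
\[
\sum_{a\geq0}(a+1)\frac Cm\Big(\frac2{d-1}\Big)^a\leq\frac Cm .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:rds} holds with uniform seeds. Let $k\geq2$, $d/\log N\to\infty$, $d\leq\sqrt N$, $r\to\infty$ and $r=O(N^{2/3})$. Then a uniformly consistent estimator on $\mathcal C(N,d,k)$ exists if and only if
\[
r/\sqrt{kN}\to\infty .
\]
In that case the estimator $\hat n$ of \eqref{eq:est} is uniformly consistent.
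\end{theorem}
\begin{proof}
If $r^2/(kN)\to\infty$, then $kr/N=(kN/r^2)(r^3/N^2)\to0$. So \eqref{eq:range} holds along every sequence from the class, and the first case of Corollary~\ref{cor:cases} applies.

For the converse, pass to a subsequence on which $r^2=O(kN)$. Put
\[
g\coloneqq\min\{\lfloor k/2\rfloor,\lfloor N^{1/3}\rfloor\},\qquad
m'\coloneqq\Big\lfloor\frac N{2g(d+1)}\Big\rfloor,\qquad m\coloneqq(d+1)m' .
\]
Then $2gm\leq N$ and $2gm\sim N$. Moreover
\begin{equation}\label{eq:sizes}
r^2=O(g^2m),\qquad r^3=O(g^2m^2).
\end{equation}
Take $H$ from Lemma~\ref{lem:base}. For $f\in\{g,2g\}$, let $G$ be a random $f$-lift of $H$, and let a person's code be the vertex of $H$ below them. The population size is $fm$ and the ambiguity is $f\leq k$. By \eqref{eq:oli}, this instance belongs to $\mathcal C(N,d,k)$ with probability $1-o(1)$. Let $\Pb_f$ be the law of the data, averaged over the lift. We will show that $\KL(\Pb_g\|\Pb_{2g})=O(1)$.

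\emph{Step 1: the data.} List contacts in a fixed order of their codes. A respondent's list is then determined by their own code. The data reduce to the codes of the seeds, which seeds were dropped, and the code and outcome of each invitation.

The likelihood ratio for the seeds is at most $2^D$. Given the past data, the code of the next invitee has the same law for both values of $f$. Given also this code, the coupon is redeemed with probability $p(1-\sigma_f)$, where $\sigma_f$ is the conditional probability that the invitee is already a respondent.

\emph{Step 2: a switching bound.} Suppose that the sender has code $a$, the invitee has code $b$, and $\nu$ respondents so far have code $b$. We claim that
\begin{equation}\label{eq:switch}
(f-\nu)\sigma_f\leq(1-p)^{-2}\,\nu\,(1-\sigma_f).
\end{equation}
The inequality is linear in $\sigma_f$, so we may also condition on the identities of the respondents. The posterior is then supported on the lifts that contain all referral ties. The weight of such a lift is proportional to a product over the earlier unredeemed invitations. The factor is 1 if the invitee was a respondent at the time, and $1-p$ otherwise.

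Let $u$ be the sender. Fix a respondent $w$ and a non-respondent $w'$, both with code $b$. In a lift containing the edge $uw$, let $u'$ be the neighbor of $w'$ with code $a$. Replace $uw$ and $u'w'$ by $uw'$ and $u'w$. This map is injective.

Neither deleted edge is a referral tie, because $(u,w)$ is still on the sender's list and $w'$ is not a respondent. Only invitations sent by $w$ and by $u'$ can change their invitee, at most one each. So the weight is multiplied by at least $(1-p)^2$. Hence the posterior probability of the edge $uw$ is at most $(1-p)^{-2}$ times that of $uw'$. Summing over $w$ and $w'$ proves \eqref{eq:switch}.

It follows that $\sigma_f\leq C\nu/f$ for both values of $f$. On a history that is possible under $\Pb_g$ we have $\nu\leq g$, and \eqref{eq:switch} then also gives $1-\sigma_{2g}\geq1/C$. So $p(1-\sigma_{2g})$ is bounded away from 0 and 1. By induction, every such history is possible under $\Pb_{2g}$ as well.

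The divergence of Bernoulli$(x)$ from Bernoulli$(y)$ is at most $(x-y)^2/(y(1-y))$. Writing $\nu_t$ for the value of $\nu$ at invitation $t$, the chain rule gives
\begin{equation}\label{eq:KL}
\KL(\Pb_g\|\Pb_{2g})\leq D\ln2+\frac C{g^2}\,\Ex_g\sum_t\nu_t^2 .
\end{equation}

\emph{Step 3: repeated codes.} Whatever the lift, the codes of the labels in Definition~\ref{def:forest} form the same labeling process on $H$, with stationary seeds. Let $T_2$ and $T_3$ count the pairs and triples of open nodes with a common code. The number $\nu_t$ is at most the number of earlier open nodes with the code of $t$. Since the coin of $t$ is independent of this number,
\[
\Ex_g\sum_t\nu_t^2\leq p^{-1}\Ex(T_2+2T_3).
\]
By Lemma~\ref{lem:forest}(a,b), $\Ex T_2\leq Cr\eta(H)+r^2/m\leq Cr^2/m$.

For a triple $x<y<z$, condition on $x$ and $y$ being open and on the codes along their paths to the roots. These paths contain at most $2(h+1)$ nodes, and $z$ is not among them. If $z$ lies in a tree containing neither $x$ nor $y$, it has the code of $x$ with probability $1/m$.

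Otherwise $z$ lies $a\geq1$ steps below the node at which its ancestral line leaves these paths. The first of these steps is uniform on at least $d-3$ neighbors. Since $\lambda(H)\to0$ and $d\to\infty$, Lemma~\ref{lem:mix}(b) applies to $H$ with $\theta=1/(2\beta)$. So $z$ has the code of $x$ with probability at most $C((2\beta)^{-a}/d+1/m)$.

For each node on the two paths, the expected number of such open $z$ at distance $a$ is at most $\beta^a$. As no node has depth greater than $h$, their expected total number is at most $Cr$. Therefore
\[
\Ex T_3\leq C(h/d+r/m)\,\Ex T_2 .
\]
Since $h/d\to0$, equations \eqref{eq:KL} and \eqref{eq:sizes} yield
\[
\KL(\Pb_g\|\Pb_{2g})\leq C\Big(1+\frac{r^2}{g^2m}+\frac{r^3}{g^2m^2}\Big)=O(1).
\]

\emph{Step 4: conclusion.} Suppose that $\tilde n$ is uniformly consistent, and let $\mathcal E\coloneqq\cS\cap\{\tilde n<3gm/2\}$. Then $\Pb_{2g}(\mathcal E)\to0$. On the other hand $\Pb_g(\mathcal E)\geq\Pb_g(\cS)-o(1)$, which is bounded away from zero by Lemma~\ref{lem:forest}(e). Hence
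\[
\KL(\Pb_g\|\Pb_{2g})\geq\Pb_g(\mathcal E)\ln\frac1{\Pb_{2g}(\mathcal E)}-\ln2\to\infty ,
\]
a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

Under the referral and network assumptions above, one-step estimation does not need a designed hash. An error-free code may be chosen by an adversary who knows the network, and only its average ambiguity enters the sample size requirement. Under Assumption~\ref{as:code}(b), a constant fraction of the descriptions may also be wrong, with no clerical review and no independence between errors. The extra field requirement is to draw invitees at random from the coded list and to record the outcome of each coupon.

The lower bound shows where the information comes from. In a lift, the contact lists are determined by the codes, and every code is equally frequent, so that $\iota=0$ in \eqref{eq:dispersion}. If earlier respondents returned like anyone else, unrecognized, the coded referral process would have the same law for every lift of $H$. The rule that nobody is interviewed twice is usually treated as a complication in the analysis of RDS. On these networks it is what makes the population size estimable.

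Theorem~\ref{thm:lower} also gives a planning rule. In the worst case, letting each code be shared by four times as many people doubles the scale of the required sample. Particular codes, such as a random hash of known size, may require less.

\subsection{Limitations}

The referral model differs from Algorithm 1 of \cite{KLFD17}, in which a recruiter chooses among the contacts not yet interviewed. Here recruiters need not know who has taken part, and an unused coupon is lost. We have not proved the theorems for reassigned coupons.

The common response probability is a substantive assumption, and it takes the place of the assumption on the code. In \eqref{eq:den}, $F$ can be of order $k$ times $M$. A systematic difference of order $1/k$ between the response rates of flagged and clear non-respondents would then produce a bias of constant order. Contact lists are also assumed to be complete, although their entries may be wrong.

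The network conditions exclude heavy-tailed degrees, strong bottlenecks, and bounded-degree networks with a positive density of short cycles. We do not know whether the conditions in Assumption~\ref{as:code}(b) are necessary. The converse is proved only for $\log N\ll d\leq\sqrt N$ and $r=O(N^{2/3})$. In particular, when $k$ is of order $N^{1/3}$ or larger, it shows that samples of size $O(N^{2/3})$ do not suffice, but it does not locate the threshold.

Finally, the results are asymptotic, and we report no simulations. Ambiguity counts the people who fit one description. It is not a guarantee against an adversary who combines a whole contact list with outside knowledge of the network.

\begin{thebibliography}{VBHM26}

\bibitem[AN72]{AN72} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem[Ang80]{Ang80} D.~Angluin. Local and global properties in networks of processors. In \emph{Proc. 12th ACM Symposium on Theory of Computing}, 1980.

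\bibitem[Bas92]{Bas92} H.~Bass. The Ihara--Selberg zeta function of a tree lattice. \emph{International Journal of Mathematics}, 3, 1992.

\bibitem[BS87]{BS87} A.~Broder and E.~Shamir. On the second eigenvalue of random regular graphs. In \emph{Proc. 28th IEEE Symposium on Foundations of Computer Science}, 1987.

\bibitem[CEC20]{CEC20} S.~Cheng, D.~J. Eck, and F.~W. Crawford. Estimating the size of a hidden finite set: large-sample behavior of estimators. \emph{Statistics Surveys}, 14:1--31, 2020.

\bibitem[CWH18]{CWH18} F.~W. Crawford, J.~Wu, and R.~Heimer. Hidden population size estimation from respondent-driven sampling: a network approach. \emph{Journal of the American Statistical Association}, 113, 2018.

\bibitem[DF94]{DF94} Y.~Ding and S.~E. Fienberg. Dual system estimation of census undercount in the presence of matching error. \emph{Survey Methodology}, 20, 1994.

\bibitem[DGN24]{DGN24} A.~Dasylva, A.~Goussanou, and C.-O. Nambeu. Models of linkage error for capture-recapture estimation without clerical reviews. arXiv:2403.11438, 2024.

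\bibitem[DKW12]{DKW12} K.~Dombrowski, B.~Khan, T.~Wendel, et al. Estimating the size of the methamphetamine-using population in New York City using network sampling techniques. \emph{Advances in Applied Sociology}, 2(4):245--252, 2012.

\bibitem[Fel12]{Fel12} I.~E. Fellows. \emph{Exponential Family Random Network Models}. PhD thesis, University of California, Los Angeles, 2012.

\bibitem[Fel22]{Fel22} I.~E. Fellows. Estimating population size from a privatized network sample. \emph{Journal of Survey Statistics and Methodology}, 10, 2022.

\bibitem[GJS15]{GJS15} K.~J. Gile, L.~G. Johnston, and M.~J. Salganik. Diagnostics for respondent-driven sampling. \emph{Journal of the Royal Statistical Society, Series A}, 178, 2015.

\bibitem[Hec97]{Hec97} D.~D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. \emph{Social Problems}, 44, 1997.

\bibitem[HGM14]{HGM14} M.~S. Handcock, K.~J. Gile, and C.~M. Mar. Estimating hidden population size using respondent-driven sampling data. \emph{Electronic Journal of Statistics}, 8, 2014.

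\bibitem[KBM12]{KBM12} M.~Kurant, C.~T. Butts, and A.~Markopoulou. Graph size estimation. arXiv:1210.0460, 2012.

\bibitem[KLFD17]{KLFD17} B.~Khan, H.-W. Lee, I.~Fellows, and K.~Dombrowski. One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. arXiv:1710.03953, 2017.

\bibitem[KLS11]{KLS11} L.~Katzir, E.~Liberty, and O.~Somekh. Estimating sizes of social networks via biased sampling. In \emph{Proc. 20th International Conference on World Wide Web}, 2011.

\bibitem[KMV17]{KMV17} V.~Kanade, F.~Mallmann-Trenn, and V.~Verdugo. How large is your graph? arXiv:1702.03959, 2017.

\bibitem[Oli10]{Oli10} R.~I. Oliveira. The spectrum of random $k$-lifts of large graphs (with possibly large $k$). \emph{Journal of Combinatorics}, 1, 2010. arXiv:0911.4741.

\bibitem[Roh19]{Roh19} K.~Rohe. A critical threshold for design effects in network sampling. \emph{Annals of Statistics}, 47, 2019.

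\bibitem[TL11]{TL11} A.~Tancredi and B.~Liseo. A hierarchical Bayesian approach to record linkage and population size problems. \emph{Annals of Applied Statistics}, 5, 2011.

\bibitem[VBHM26]{VBHM26} A.~Visokay, L.~Boudreau, R.~M. Heath, and T.~H. McCormick. Randomized recruitment driven sampling. arXiv:2603.00365, 2026.

\end{thebibliography}

\end{document}
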